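# On making a linear system passive or non-expansive by feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed loop with a positive-real or bounded-real transfer function can still deliver unlimited energy from a non-zero initial state. For a finite-dimensional linear time-invariant plant, we determine when causal output feedback of any kind can keep this energy bounded on bounded sets of initial states. Our one assumption is that the feedthrough is strictly dissipative in those input directions that can be hidden from the sensor. It is vacuous if the transfer function from the external input to the measurement has full column rank.

A controller exists if and only if a static feedthrough inequality holds and the open-loop plant yields bounded energy to inputs that are first invisible to the sensor and then immune to the actuator. That energy is the exact optimal value, and its finiteness is decided by a finite algebraic test. Time-varying linear feedback can succeed where all time-invariant linear feedback fails, and nonlinear feedback can succeed where all linear feedback fails. Controllers may differentiate the measurement and use unbounded gain, and internal stability is not imposed.

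## I. Introduction

The positive-real and bounded-real lemmas decide whether the energy that can be drawn from a linear system is finite. Hughes [1], [2] removed their controllability and observability hypotheses, and found that the transfer function then no longer settles the matter. For instance, the stable system $\dot x=-ax$, $z=w+x$ has transfer function $1$, yet $\int(z^2-w^2)$ can be made arbitrarily large whenever $x(0)\neq0$.

Feedback design produces such systems. In Example 15, the system just described is the closed loop delivered by the optimal controller of a regular $\mathcal H_\infty$ problem. This raises the synthesis counterpart of the question answered in [1]: *which plants can be given finite available energy by feedback?*

We answer this question over all causal controllers, under one hypothesis on the feedthrough (Assumption A). Nothing is assumed about controllability, observability, stabilizability or invariant zeros. The answer has a physical form. An adversary who wants to draw energy from the plant can first use an input that the sensor cannot see, and then one whose energy exchange the actuator cannot alter. Apart from a static inequality, these inputs are the only obstruction. In contrast with the suboptimal theory, linear controllers do not suffice.

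Section II introduces the plant and these two kinds of input. Section III states the results on passivity. Theorem 4 gives the criterion and the optimal value, Theorem 5 gives an algebraic test, and Theorem 6 expresses a special case in terms of the zeros of the sensor channel. They are proved in Sections IV and V. Section VI treats non-expansive systems, and the Appendix contains an elimination lemma.

## II. Notation and preliminaries

Signals are locally square integrable on $[0,\infty)$, and equalities between them hold almost everywhere. The Euclidean norm is $|\cdot|$. Conditions on matrices of size zero hold vacuously.

We repeatedly use the following fact (cf. [1, Appendix B]). If $q$ is a quadratic form in $(x,w)$ and $\sup_wq(x,w)$ is finite for every $x$, then this supremum is a quadratic form in $x$. Indeed, $-q(0,\cdot)$ is then a squared Hilbert seminorm, and the supremum is $q(x,0)$ plus the squared dual norm of half the cross term.

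The plant is
$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w. \tag{1}
$$
Here $u$ is the control and $y$ is the measurement. Until Section VI, the port variables $w$ and $z$ both take values in $\mathbb R^n$.

A *scenario* is a pair $d=(x_0,w)$, where $x_0=x(0)$, and $\|d\|_t^2:=|x_0|^2+\int_0^t|w|^2$. We write $y^0(d)$ for the measurement obtained when $u=0$. The energy extracted up to time $t$ is
$$J_t(d,u):=-\int_0^tw^Tz.$$

**Definition 1 (Controller).** A *controller* is a map $K$ from scenarios to controls such that, for every $t$, if $y^0(d)=y^0(d')$ on $[0,t]$ then $K(d)=K(d')$ on $[0,t]$.

Since $y-y^0$ is a known causal function of $u$, this is the usual Youla form of output feedback. It includes every causal feedback law whose closed-loop equations have a unique solution on each interval $[0,t]$. By an *LTI controller* we mean a finite-dimensional linear time-invariant feedback started at rest.

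Given $w$ and $T$, define $p$ and $s$ by
$$
-\dot p=A^Tp+C_1^Tw,\qquad p(T)=0,\qquad s:=B_2^Tp+D_{12}^Tw. \tag{2}
$$
Differentiating $p^Tx$ gives
$$
\int_t^Tw^Tz=p(t)^Tx(t)+\int_t^T\big(w^T(B_1^Tp+D_{11}w)+s^Tu\big). \tag{3}
$$
In particular, $J_T(d,u)=J_T(d,0)-\int_0^Ts^Tu$.

**Definition 2 (Evasive scenario).** A scenario is *masked* on $[0,t]$ if $y^0=0$ there. An input is *immune* on $[t,T]$ if $s=0$ there; equivalently, the energy exchanged on $[t,T]$ does not depend on the control applied during that interval. A scenario is *evasive* on $[0,T]$ if, for some $t\in[0,T]$, it is masked on $[0,t]$ and its input is immune on $[t,T]$.

Both kinds of input are described by standard geometric constructions [3, Chapter 7]. Let $\mathcal V$ be the largest subspace in which every $x$ admits a $w$ with $Ax+B_1w\in\mathcal V$ and $C_2x+D_{21}w=0$. Let $\mathcal S$ be the space of all such pairs $(x,w)$, and let
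$$\mathcal W:=\{w\mid(0,w)\in\mathcal S\}.$$
For $t>0$, a scenario is masked on $[0,t]$ if and only if its open-loop trajectory lies in $\mathcal S$ there. This is because the span of the states of a masked trajectory has the property defining $\mathcal V$.

**Assumption A.** $w^TD_{11}w>0$ for every non-zero $w\in\mathcal W$.

We have $\mathcal W=0$ when the transfer function from $w$ to $y$ has full column rank. So Assumption A holds, for example, for every one-port whose input affects the measurement.

Let the columns of $E_m$ be an orthonormal basis of $\mathcal V$. Under Assumption A, completing a square gives a parametrisation of the masked trajectories with a free input $v$:
$$
x=E_m\xi,\quad w=F_m\xi+N_mv,\quad \dot\xi=A_m\xi+B_mv,\quad 2w^Tz=|v|^2+\xi^TQ_m\xi. \tag{4}
$$
Here the columns of $N_m$ are a basis of $\mathcal W$, and $Q_m$ is symmetric.

Next, apply the construction of $\mathcal S$ to $(A^T,C_1^T,B_2^T,D_{12}^T)$ and keep the controllable part. This parametrises the immune inputs, in reversed time, as
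$$
p=E_i\pi,\quad w=F_i\pi+N_i\nu,\quad \dot\pi=A_i\pi+B_i\nu,\quad \pi(0)=0, \tag{5}
$$
where $(A_i,B_i)$ is controllable and $E_i$ has orthonormal columns.

## III. Passive systems

**Definition 3 (Available energy, Passivable plant).** The *available energy* under the controller $K$ is
$$S_K(x_0):=\sup_{w,\;t\ge0}J_t(d,K(d)),\qquad d=(x_0,w).$$
The plant is *passivable* if, for some $K$, the function $S_K$ is bounded on bounded sets.

If $K$ is linear and $S_K$ is finite, then $S_K$ is a quadratic form. So for linear controllers this is the finiteness requirement of [1].

The criterion involves the open-loop quantity
$$
c_*:=\sup\{J_T(d,0)\mid T\ge0,\ |x_0|\le1,\ d\text{ evasive on }[0,T]\} \tag{6}
$$
and the static inequality
$$
w^TD_{11}w\ge0\quad\text{whenever }D_{12}^Tw=0. \tag{7}
$$

**Theorem 4.** *Let Assumption A hold. The following are equivalent:*

1. *The plant is passivable.*
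2. *$c_*<\infty$ and (7) holds.*
3. *$c_*<\infty$, and for every $\epsilon>0$ there is a controller with $S_K(x_0)\le(c_*+\epsilon)|x_0|^2+\epsilon$ for all $x_0$.*

*Moreover, if these conditions hold, then $\inf_K\sup_{|x_0|\le1}S_K(x_0)=c_*$.*

When $D_{11}+D_{11}^T\ge0$, the controller that we construct switches between affine sampled-data laws, finitely often in finite time. In general a static feedback is applied first.

To test whether $c_*$ is finite, consider the linear matrix inequality in a symmetric matrix $Y$,
$$
\pi^TY(A_i\pi+B_i\nu)\le w^T(B_1^Tp+D_{11}w)\quad\text{for all }\pi,\nu, \tag{8}
$$
with $p$ and $w$ as in (5), and the Riccati equation
$$
\dot P=Q_m-A_m^TP-PA_m-PB_mB_m^TP. \tag{9}
$$
For $Y>0$, let $X(Y):=E_m^TE_iY^{-1}E_i^TE_m$. Write
$$
H:=\begin{bmatrix}A_m&B_mB_m^T\\Q_m&-A_m^T\end{bmatrix}=H_r+H_e,
$$
where $H_e$ acts as multiplication by $j\Im(\lambda)$ on the generalised eigenspace of each eigenvalue $\lambda$. The entries of $e^{H_rt}$ are real linear combinations of terms $t^ke^{\mu t}$ with $\mu$ real. The *leading coefficient* of such a combination is that of its fastest-growing term.

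**Theorem 5.** *Let Assumption A and (7) hold. The following are equivalent:*

1. *The plant is passivable.*
2. *There are a solution $Y>0$ of (8) and a symmetric solution $P$ of (9) on $[0,\infty)$ with $P(t)\ge X(Y)$ for all $t$.*
3. *There are a solution $Y>0$ of (8) and a symmetric $P_0$ such that (i) the range of $\mathrm{col}(I\ \ P_0)$ is $H_e$-invariant; and (ii) with $\mathrm{col}(U\ \ \Lambda):=e^{H_rt}\,\mathrm{col}(I\ \ P_0)$, every leading principal minor of $U^T(\Lambda-X(Y)U)$ has a positive leading coefficient.*

Condition 3 involves only linear algebra and finitely many comparisons between sums of real parts of eigenvalues. It is therefore a first-order statement over the reals, and is decidable for algebraic data by the Tarski–Seidenberg theorem.

The test is particularly transparent when $B_1\mathcal W=0$. Then $B_m=0$, and the eigenvalues of $A_m$ are the invariant zeros from $w$ to $y$. Let $\mathcal X_{\ge b}$ and $\mathcal X_{>b}$ be the real invariant subspaces of $A_m$ for the eigenvalues with real part $\ge b$ and $>b$.

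**Theorem 6.** *Let Assumption A and (7) hold, and let (8) have a positive definite solution, with $Y_+$ its greatest solution. Suppose that $B_1\mathcal W=0$, that $A_m$ is diagonalisable, and that no two of its eigenvalues (equal or not) sum to zero. Let $A_m^TP_*+P_*A_m=Q_m$ and $Z:=P_*-X(Y_+)$. Then the plant is passivable if and only if:*

*(a) $\xi^TZ\xi\ge0$ for all $\xi\in\mathcal X_{>0}$; and*

*(b) if $b>0$, $\xi\in\mathcal X_{\ge b}$ and $\xi^TZ\xi=0$, then $\eta^TZ\xi=0$ for all $\eta\in\mathcal X_{>-b}$.*

*Moreover, an LTI controller can succeed only if $Z\xi=0$ for every $\xi$ in (b).*

In words, a general controller tolerates a coupling between a lossless unstable direction and a stable zero, provided the latter decays fast enough. An LTI controller tolerates no such coupling.

We next compare these results with earlier work. The Riccati and LMI solutions of the $\mathcal H_\infty$ and positive-real control problems [4]–[7] concern strict inequalities, for which finite available energy is automatic. The non-strict results in [8]–[10] concern linear controllers, and constrain the transfer function or a controllable behavior. The elimination lemma behind [5], [6] needs an extra condition in the non-strict case [11].

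The closest results are [12] and [13]. Khargonekar and Poolla [12] showed that nonlinear time-varying control cannot lower the $\mathcal H_\infty$ infimum. Khargonekar, Nagpal and Poolla [13] allowed uncertain initial states, and obtained a Riccati differential equation and a time-varying controller for regular plants under a strict inequality.

Several ingredients of our proof are borrowed. The two-phase form of (6) is a counterpart of Arveson's distance formula [14], which Feintuch and Francis [15] applied to linear control. Tracking the worst cost consistent with the measurements is standard in dynamic games [16]. Enforcing passivity by monitoring energy is familiar in haptics [17]. The new steps are the passage from approximate finite-horizon solutions to one controller that meets the non-strict requirement for all time, and the algebraic criteria.

**Remark 7 (An extra port).** Let $q$ be any further linear function of $(x,w,u)$. Adjoin a port input $\zeta$ that affects neither $x$ nor $y$, with port output $\zeta-2q$. The controllers are unchanged, and $\max_\zeta(2\zeta^Tq-|\zeta|^2)=|q|^2$. So the available energy of the enlarged plant is $\sup\int(|q|^2-w^Tz)$. The theorems therefore also cover prescribed dissipation of the state and the control.

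**Example 8 (Nonlinear feedback is necessary).** For any $a>0$, consider a negatively damped mass driven through two integrators:
$$
\dot x_1=ax_1+x_2+w,\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad z=x_1,\qquad y=x.
$$

*This plant is passivable.* We prove this with the extra port $q=\sqrt\delta\,(x_1,x_2)$, where $\delta=1/(1+(a+1)^2)$. Assumption A and (7) hold. Masked trajectories have $x=0$ and yield no positive energy. The energy extracted by an immune input is independent of $u$, and hence, by density, of $x_2$ regarded as a free $\mathcal L_2$ input. Evaluating it with $x_2=-(a+1)x_1$ bounds it by $\frac12x_1(0)^2$. Thus $c_*\le\frac12$, and Theorem 4 provides a controller with
$$
\int_0^T\big(\delta(x_1^2+x_2^2)-wz\big)\le(\tfrac12+\epsilon)|x_0|^2+\epsilon\quad\text{for all }T,\ w,\ x_0.
$$

*No linear controller, time-varying or otherwise, makes the original plant passive.* Suppose that one does, and work on $[0,1]$ with $x_0=0$. By homogeneity, $\langle w,z\rangle\ge0$ for all $w$.

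We first show that $w\mapsto u$ is bounded. Let $w_k\to0$ and $u_k\to u$ in $\mathcal L_2$, so that $z_k$ tends to the response $z$ to $u$ alone. For any input $h$ with closed-loop response $z_h$, the inputs $w_k+\lambda h$ give in the limit
$$\lambda\langle h,z\rangle+\lambda^2\langle h,z_h\rangle\ge0\quad\text{for all real }\lambda.$$
Hence $z=0$, and so $u=0$. By the closed graph theorem, $\|u\|\le C\|w\|$ for some $C$.

Now let $\chi$ be smooth with support in $(0,1)$, and put $\psi=\ddot\chi$ and $w=-\dot\psi-a\psi$. Integration by parts gives
$$
\langle w,z\rangle=\int_0^1\psi(w+x_2)=-a\|\psi\|^2+\int_0^1\chi u.
$$
Take $\chi=\varphi(t)\sin kt$ with a fixed $\varphi\ne0$. Then $\|\psi\|^2$ grows like $k^4$, while the last term is $O(k^3)$. This is a contradiction.

**Remark 9 (Scope).** The last computation, with $w$ scaled up, also defeats any nonlinear controller satisfying $\|u\|\le C\|w\|$. So Theorem 4 must allow unbounded gain. If $D_{21}$ lacks full row rank, our switching rule and static feedback may also involve derivatives of $y^0$.

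Assumption A cannot simply be deleted. For $\dot x=u$, $z=y=x$, we have $c_*=0$ and (7) holds. But $z$ is independent of $w$ under any controller, so $S_K(x_0)=\infty$ for $x_0\neq0$. We do not give a criterion for plants that violate Assumption A.

## IV. Evasive scenarios and the available energy

In this section we prove Theorem 4. Define
$$
V(x_0):=\sup\{J_T((x_0,w),0)\mid T\ge0,\ w\text{ immune on }[0,T]\}\ \ge0.
$$
Immune inputs remain immune when extended by zero, so $V$ is a quadratic form whenever it is finite. By homogeneity, $c_*$ is the least $c$ such that
$$
J_t(d,0)+V(x(t))\le c|x_0|^2\quad\text{for all }t\ge0\text{ and all }d\text{ masked on }[0,t]. \tag{10}
$$
For $t=0$, this says that $V(x_0)\le c|x_0|^2$ for every $x_0$.

If $P$ solves (9) on $[0,t]$, then differentiating $\xi^TP\xi$ along (4) gives
$$
\xi(0)^TP(0)\xi(0)-2J_t(d,0)=\xi(t)^TP(t)\xi(t)+\int_0^t|v-B_m^TP\xi|^2. \tag{11}
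$$

In the next three lemmas, Assumption A holds, $c_*<\infty$, and $c>c_*$ is fixed. Define $X_m$ by $V(E_m\xi)=\frac12\xi^TX_m\xi$. Call a symmetric matrix $P_0$ *admissible* if
$$\xi(0)^TP_0\xi(0)>2J_t(d,0)+2V(x(t))$$
for all $t\ge0$ and all trajectories of (4) with $\xi(0)\ne0$. By (10), $2cI$ is admissible.

**Lemma 10.** *If $P(0)$ is admissible, then the solution of (9) exists on $[0,\infty)$ and satisfies $P(t)>X_m$. Also, for every $t_1>0$ there are $\delta,\kappa>0$ such that*
$$
J_\tau(d,0)+(1+\delta)V(x(\tau))-c|x_0|^2\le-\kappa\|d\|_\tau^2 \tag{12}
$$
*whenever $\tau\le t_1$ and $d$ is masked on $[0,\tau]$.*

*Proof.* While $P$ exists, take $v=B_m^TP\xi$ with any prescribed $\xi(t)\neq0$. Then $\xi(0)\ne0$, and (11) gives $P(t)>X_m$. The inequality $\dot P\le Q_m-A_m^TP-PA_m$ bounds $P$ above on bounded intervals. So there is no finite escape time.

Now take $P(0)=2cI$. For $\tau>0$, (11) gives
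$$
2\big(c|x_0|^2-J_\tau(d,0)-V(x(\tau))\big)=\xi(\tau)^T(P(\tau)-X_m)\xi(\tau)+\int_0^\tau|v-B_m^TP\xi|^2.
$$
The matrix $P-X_m$ is uniformly positive definite on $[0,t_1]$. Integrating (4) backwards from $\tau$ therefore bounds $\|d\|_\tau^2+V(x(\tau))$ by a fixed multiple of the right-hand side. This proves (12) for $\tau>0$. For $\tau=0$, use $V(x_0)\le c_*|x_0|^2$. ∎

A *record at time $t$* is a pair $(\bar y,\bar u)$ on $[0,t]$, where $\bar y$ is the restriction of some $y^0(d)$. Scenarios with $y^0=\bar y$ on $[0,t]$ are called *consistent*. Let
$$\Phi_t(d,u):=J_t(d,u)+V(x(t))-c|x_0|^2.$$
The record has *level* $b\ge0$ if $\Phi_t(d,\bar u)\le b$ for every consistent $d$.

A *sampled-data law* continues $\bar u$ on consecutive cells of equal length. On each cell the control is constant, and is an affine function of the integrals of $y^0$ over the earlier cells.

**Lemma 11.** *Let $D_{11}+D_{11}^T\ge0$, and let a record at time $t$ have level $b$. For any $t_1>t$ and $\eta>0$, there is a sampled-data law such that, for every consistent $d$,*
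$$
J_{t_1}(d,u)\le b+c|x_0|^2+\eta(1+\|d\|_{t_1}^2). \tag{13}
$$

*Proof.* Extend $\bar u$ by zero. Let $\mathcal H$ be the Hilbert space of pairs $(\alpha,d)$, with $\alpha$ real and $d$ a scenario on $[0,t_1]$, such that $y^0(d)=\alpha\bar y$ on $[0,t]$. Its squared norm is $\alpha^2+\|d\|_{t_1}^2$. Consider the quadratic form
$$\Theta(\alpha,d):=b\alpha^2+c|x_0|^2-J_{t_1}(d,\alpha\bar u).$$
It is the sum of the non-negative form $\int w^TD_{11}w$ and a compact form. Hence it is weakly sequentially lower semicontinuous.

We have $\Theta\ge0$ in two cases:

(i) $\alpha=0$ and $d$ is evasive on $[0,t_1]$. This follows from (10).

(ii) $w$ is immune on $[t,t_1]$. For $\alpha\neq0$, scale to $\alpha=1$ and use the level of the record. For $\alpha=0$, use (i).

Divide $[t,t_1]$ into equal cells $I_1,\dots,I_L$, and let $s$ be as in (2) with $T=t_1$. Put $\mathcal N_0:=\mathcal H$ and
$$
\mathcal N_j:=\Big\{\alpha=0,\ \int_{I_i}y^0=0\text{ for }i<j\Big\}\quad(1\le j\le L),
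$$
$$
\mathcal M_j:=\Big\{\int_{I_i}s=0\text{ for }i>j\Big\}\quad(0\le j\le L).
$$

We claim that, for large $L$, we have $\Theta\ge-\frac\eta2\|\cdot\|^2$ on every $\mathcal N_j\cap\mathcal M_j$. Otherwise there are unit vectors in such intersections, with $L\to\infty$, at which $\Theta<-\eta/2$. Pass to a subsequence along which they converge weakly, $t+j(t_1-t)/L$ tends to some $\tau$, and either always $j=0$ or always $j\ge1$. The weak limit satisfies $\Theta\le-\eta/2$.

The signals $y^0$ and $s$ remain bounded in $\mathcal L_2$ while the cells shrink. So the limit has $y^0=0$ on $[t,\tau]$ and $s=0$ on $[\tau,t_1]$. It falls under (ii) if $j=0$, and under (i) otherwise. This contradiction proves the claim.

Now apply Lemma A.1 to $\Theta+\eta\|\cdot\|^2$. The resulting form $\Delta$ is a sum of products. In each product, one factor is a combination of $\alpha$ and the $\int_{I_i}y^0$ with $i\le j$, and the other is a combination of the $\int_{I_i}s$ with $i>j$. Hence, for $\alpha=1$, we have $\Delta=\int_t^{t_1}s^Tu$ for a sampled-data law $u$. By (3), the inequality $\Theta+\eta\|\cdot\|^2+\Delta\ge0$ is (13). ∎

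The error in (13) involves the whole scenario, which the controller does not know. The next lemma replaces it by the known quantity
$$e_\tau(d):=\min\{\|d'\|_\tau^2\mid y^0(d')=y^0(d)\text{ on }[0,\tau]\},$$
which is finite and non-decreasing in $\tau$.

**Lemma 12.** *Let $D_{11}+D_{11}^T\ge0$, and let a record at time $t$ have level $b$. For any $\epsilon'>0$, there is a sampled-data law such that*
$$\Phi_\tau(d,u)\le b+\epsilon'(1+e_\tau(d))$$
*for every consistent $d$ and every $\tau\in[t,t+1]$.*

*Proof.* We combine the law of Lemma 11 with a small proportion of the open loop, which is strictly dissipative on masked scenarios.

Take $\delta,\kappa$ from Lemma 10 with $t_1=t+1$. Let $x^0$ be the state under $\bar u$ extended by zero. Write $d=d_*+d_m$ on $[0,\tau]$, where $d_*$ attains $e_\tau=e_\tau(d)$. Then $d_m$ is masked, and $\|d\|_\tau^2=e_\tau+\|d_m\|_\tau^2$. Expanding, applying (12) to $d_m$, and absorbing the cross terms gives
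$$
J_\tau(d,\bar u)+(1+\delta)V(x^0(\tau))-c|x_0|^2\le-\tfrac\kappa2\|d_m\|_\tau^2+C(1+e_\tau). \tag{14}
$$
The constant $C$ depends on the record, but not on $d$ or $\tau\in[t,t+1]$.

Choose $\theta\in(0,1)$ with $\theta(C+\kappa/2)\le\epsilon'$, and let
$$\rho:=\frac{1-\theta}{1-\theta/(1+\delta)}<1.$$
Let $V_{T,\eta}(x)$ be the supremum of $J_T((x,w),0)-\eta\int_0^T|w|^2$ over inputs immune on $[0,T]$. These quadratic forms lie between $0$ and $V$, and increase to $V$ as $T\to\infty$ and $\eta\to0$. The convergence is uniform on the unit sphere of a complement of $\ker V$. So we can fix $T$ and $0<\eta\le\theta\kappa/2$ with $\rho V\le V_{T,\eta}$.

Let $u^1$ be the law from Lemma 11 with $t_1=t+1+T$, and let $x^1$ be the corresponding state. Replace $w$ after time $\tau$ by any input that is immune on $[\tau,\tau+T]$, followed by zero. The control before $\tau$ is unchanged, and the control after $\tau$ does not affect the energy. Taking the supremum in (13) gives
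$$
J_\tau(d,u^1)+\rho V(x^1(\tau))-c|x_0|^2\le b+\eta(1+e_\tau+\|d_m\|_\tau^2). \tag{15}
$$

Finally, use the law $u:=(1-\theta)u^1+\theta\bar u$. Both $J_\tau$ and the state are affine in the control. Apply $V(x+x')\le V(x)/(1-\lambda)+V(x')/\lambda$ with $\lambda=\theta/(1+\delta)$ to obtain
$$V(x(\tau))\le(1-\theta)\rho V(x^1(\tau))+\theta(1+\delta)V(x^0(\tau)).$$
Now add $\theta$ times (14) to $1-\theta$ times (15). The coefficient of $\|d_m\|_\tau^2$ is non-positive, so
$$\Phi_\tau(d,u)\le b+(\eta+\theta C)(1+e_\tau)\le b+\epsilon'(1+e_\tau).\qquad∎$$

*Proof of Theorem 4.* **3 ⇒ 1.** Immediate.

**1 ⇒ 2.** Let $S_K\le\beta$ on the unit ball. Let $d$ be masked on $[0,t]$ and immune on $[t,T]$, with $|x_0|\le1$. Then $K(d)=K(-d)=K(0)$ on $[0,t]$, so
$$J_T(\pm d,K(\pm d))=J_T(d,0)\mp\int_0^ts^TK(0).$$
Averaging gives $J_T(d,0)\le\beta$. Thus $c_*\le\beta$. Together with condition 3, this also proves the final assertion of the theorem.

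Suppose that (7) fails, so $D_{12}^Tw_0=0$ and $w_0^TD_{11}w_0=-1$ for some $w_0$. Fix $M>0$ and $x_0=0$. Consider the measurable inputs $w:[0,t)\to\{\pm Mw_0\}$, with $t\le1$, for which $-w^Tz\ge M^2-M$ on $[0,t)$ in closed loop. By causality and Zorn's lemma, one of these is maximal under extension.

If it has $t<1$, continue it by the constant value $w=\pm Mw_0$ for which $w^TC_1x(t)\le0$. Since $x$ is continuous and $-w^Tz=M^2-w^TC_1x$, the inequality persists beyond $t$, contradicting maximality. So $t=1$ and $S_K(0)\ge M^2-M$. As $M$ is arbitrary, this contradicts condition 1.

**2 ⇒ 3. Case (i): $D_{11}+D_{11}^T\ge0$.** Let $c=c_*+\epsilon$, $b_j=\epsilon(1-2^{-j})$ and $t_0=0$. The empty record has level $b_0=0$.

Given a record at time $t_j$ of level $b_j$, apply a law from Lemma 12 with $\epsilon'=\epsilon2^{-j-1}/(j+2)$, selected as a function of $j$ and the record. Use it until
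$$t_{j+1}:=\sup\big(\{t_j\}\cup\{\tau\in[t_j,t_j+1]\mid e_\tau(d)\le j+1\}\big).$$
All scenarios with the same $y^0$ on $[0,t_{j+1}]$ produce the same control and the same $e_\tau$ there. For each of them, $\Phi_\tau\le b_{j+1}$ on $[t_j,t_{j+1})$, and also at $t_{j+1}$ by continuity. (If $t_{j+1}=t_j$, the record is unchanged.) So the new record has level $b_{j+1}$.

If the $t_j$ were bounded by $t_*$, then $t_{j+1}=t_j+1$ for all $j\ge e_{t_*+1}(d)$, which is impossible. Thus $t_j\to\infty$, and the control is locally square integrable. By induction, $\min(t_j,t)$ and the control up to that time depend only on $y^0$ on $[0,t]$. So we have defined a controller. Since $V\ge0$ and $b_j<\epsilon$, it satisfies $J_\tau\le c|x_0|^2+\epsilon$ for all $\tau$.

**Case (ii): general $D_{11}$.** Let $[G_1\ \ G_2]$ have kernel $\mathcal S$, so that $\ker G_2=\mathcal W$. Replacing $y$ by $\tilde y=G_1x+G_2w$ does not change the masked scenarios, and hence does not change the set of controllers.

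Substitute $u=D_K\tilde y+u'$. This preserves the masked trajectories and Assumption A. For a fixed scenario the substitution is causally invertible, so it also preserves the immune inputs and $c_*$. Any controller for the new plant gives one for the original plant. It therefore suffices to choose $D_K$ so that $q(w)+w^TD_{12}D_KG_2w\ge0$, where $q(w):=w^TD_{11}w$.

Let $\mathcal K=\ker D_{12}^T$. The added term can be any sum of products of a functional vanishing on $\mathcal K$ with a functional vanishing on $\mathcal W$. Since $q$ is positive definite on $\mathcal W_0:=\mathcal W\cap\mathcal K$, we can write
$$\mathbb R^n=\mathcal W_0\oplus\mathcal W_1\oplus\mathcal K_1\oplus\mathcal R,\qquad\mathcal W=\mathcal W_0\oplus\mathcal W_1,\qquad\mathcal K=\mathcal W_0\oplus\mathcal K_1,$$
with the last three summands $q$-orthogonal to $\mathcal W_0$. The added term can then cancel every block of $q$ except the diagonal blocks on $\mathcal W_0$, $\mathcal W_1$ and $\mathcal K_1$. These are non-negative by Assumption A and (7). ∎

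## V. Explicit characterisation of passivable plants

We first compute $V$.

**Lemma 13.** *$V$ is finite if and only if (8) has a solution $Y>0$. In that case (8) has a greatest solution $Y_+$, and $V(x)=\frac12x^TE_iY_+^{-1}E_i^Tx$.*

*Proof.* Let $R(\pi)$ be the infimum of $\int w^T(B_1^Tp+D_{11}w)$ over trajectories of (5) ending at $\pi$. By (3),
$$V(x)=\sup_\pi\big(-\pi^TE_i^Tx-R(\pi)\big).$$
Any solution of (8) satisfies $\frac12\pi^TY\pi\le R(\pi)$, by integration. So a positive definite solution makes $V$ finite.

Conversely, if $V\le c|\cdot|^2$ with $c>0$, then $R(\pi)\ge|\pi|^2/(4c)$. Also, $R<\infty$ by controllability. Trajectories can be padded with an initial period of rest, so $R$ is a quadratic form, say $\frac12\pi^TY_+\pi$ with $Y_+>0$. Concatenating trajectories shows that $R$ satisfies the dissipation inequality for (5), whose differential form is (8). ∎

*Proof of Theorem 5.* **1 ⇒ 2.** By Theorem 4, $c_*<\infty$. Take $Y=Y_+$, so that $X(Y)=X_m$, and apply Lemma 10.

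**2 ⇒ 1.** By Lemma 13, $V$ is a quadratic form with $X_m\le X(Y)$. Then (11) gives (10) for large $c$, and Theorem 4 applies.

**3 ⇒ 2.** By (i), $\mathrm{col}(U\ \ \Lambda)$ has the same range as $e^{Ht}\mathrm{col}(I\ \ P_0)$. So $\Lambda U^{-1}$ is a symmetric solution of (9) wherever $U$ is nonsingular. By (ii), $U^T(\Lambda-X(Y)U)>0$ for all large $t$. For those $t$, $U$ is nonsingular and $\Lambda U^{-1}>X(Y)$. Now shift the origin of time.

**1 ⇒ 3.** Take $Y=Y_+$. It suffices to find an admissible $P_0$ satisfying (i). For then $\Lambda U^{-1}>X_m$ for all $t\ge0$ by Lemma 10, which implies (ii). We proceed in two steps.

*Step 1: the controllable part.* Choose orthonormal coordinates $\xi=(\xi_1,\xi_2)$ in which $\{\xi_2=0\}$ is the controllable subspace of $(A_m,B_m)$. Let $A_c,B_c,Q_c$ be the corresponding leading blocks.

We use the following result of Willems [18]. If $(A_c,B_c)$ is controllable and $\int(|v|^2+\xi_1^TQ_c\xi_1)\ge0$ on every trajectory that starts and ends at the origin, then
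$$Q_c-A_c^TP_+-P_+A_c-P_+B_cB_c^TP_+=0$$
has a symmetric solution for which $F:=A_c+B_cB_c^TP_+$ has no eigenvalue in the open left half-plane. The hypothesis holds by (10).

Let $P$ solve (9) with $P(0)=2cI$, where $c>c_*$ and $2cI>P_+$. Its leading block solves the Riccati equation for $(A_c,B_c,Q_c)$. So
$$P_{11}=P_++\Gamma^{-1},\qquad\dot\Gamma=F\Gamma+\Gamma F^T+B_cB_c^T,\qquad\Gamma(0)>0.$$
The least eigenvalue of $\Gamma(t)$ tends to infinity. Otherwise some $\eta\neq0$ would have $B_c^Te^{F^Tt}\eta\in\mathcal L_2$. Controllability would then force $e^{F^Tt}\eta\to0$, contrary to the spectrum of $F$. Thus $P_{11}(t)\to P_+$.

*Step 2: an invariant initial condition.* The matrix $H_e$ is real, Hamiltonian, and a polynomial in $H$. So the closure $\mathcal G$ of $\{e^{H_et}\}$ is a compact group of symplectic maps that preserves every $H$-invariant subspace.

Use coordinates $(\xi_1,\xi_2,\lambda_1,\lambda_2)$ on the space on which $H$ acts, and let $\mu:=\lambda_1-P_+\xi_1$. Both $\{\xi_2=0\}$ and the Lagrangian subspace $\mathcal L_*:=\{\xi_2=0,\ \mu=0\}$ are $H$-invariant. The Lagrangian complements of $\mathcal L_*$ are the subspaces
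$$\xi_1=W\mu+M\xi_2,\qquad\lambda_2=-M^T\mu+N\xi_2,$$
with $W$ and $N$ symmetric. They form an affine space over the quadratic forms
$$\mu^TW\mu+2\mu^TM\xi_2-\xi_2^TN\xi_2$$
on the quotient by $\mathcal L_*$. The group $\mathcal G$ acts affinely on this space, so averaging gives a fixed point. Averaging also gives an invariant positive definite form $g$ in $(\mu,\xi_2)$, and an invariant positive definite form $g_2$ in $\xi_2$ alone.

Add a large multiple of $g$ to the fixed point, so that $W>0$. The subspace is then the graph of the matrix $P_0$ given by
$$
\xi^TP_0\xi=\xi_1^TP_+\xi_1+(\xi_1-M\xi_2)^TW^{-1}(\xi_1-M\xi_2)+\xi_2^TN\xi_2.
$$
By Step 1, its leading block exceeds $P_{11}(\tau)$ for some $\tau$. Subtracting a multiple of $g_2$ increases $N$ without changing $W$ or $M$, so we can arrange that $P_0>P(\tau)$. This $P_0$ satisfies (i). It is admissible by (11) applied to $P(\tau+\cdot)$. ∎

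*Proof of Theorem 6.* Since $B_m=0$, every solution of (9) satisfies
$$P(t)-X(Y_+)=Z+e^{-A_m^Tt}(P(0)-P_*)e^{-A_mt}.$$
Let $\xi_\mu$ be the component of $\xi$ in the invariant subspace for the eigenvalues with real part $\mu$. There is no component with $\mu=0$. Since $A_m$ is diagonalisable, $|e^{-A_mt}\xi|^2$ is uniformly comparable to
$$g_t(\xi):=\sum_\mu e^{-2\mu t}|\xi_\mu|^2.$$
By Theorem 5, the plant is therefore passivable if and only if, for some $c>0$,
$$
\xi^TZ\xi+c\,g_t(\xi)\ge0\quad\text{for all }\xi\text{ and all }t\ge0. \tag{16}
$$

Suppose that (16) holds. Letting $t\to\infty$ gives (a). For $\xi$ and $\eta$ as in (b), both $g_t(\xi)$ and $g_t(\xi)g_t(\eta)$ tend to zero. The Cauchy–Schwarz inequality for the form in (16) then gives $\eta^TZ\xi=0$.

Conversely, assume (a) and (b). Let $\mathcal K:=\{\xi\in\mathcal X_{>0}\mid\xi^TZ\xi=0\}$. By (a), this is a subspace that is $Z$-orthogonal to $\mathcal X_{>0}$, and $Z$ is positive definite on a complement $\mathcal K'$ of it in $\mathcal X_{>0}$. Write
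$$\xi=k+k'+\sum_{a>0}\xi_{-a},\qquad k\in\mathcal K,\quad k'\in\mathcal K'.$$
By (b), $\xi_{-a}^TZk$ vanishes when $k\in\mathcal X_{>a}$. Hence
$$
|\xi_{-a}^TZk|\le C|\xi_{-a}|\sum_{0<\mu\le a}|k_\mu|\le C'|\xi_{-a}|\Big(|k'|+\sum_{0<\mu\le a}|\xi_\mu|\Big).
$$
Also, $|\xi_{-a}|^2\le g_t(\xi)$, and $|\xi_{-a}||\xi_\mu|\le g_t(\xi)$ for $\mu\le a$. So, for some $\delta>0$,
$$\xi^TZ\xi\ge\delta|k'|^2-C''\big(|k'|\,g_t(\xi)^{1/2}+g_t(\xi)\big),$$
which implies (16).

Finally, let $K$ be an LTI controller with $S_K$ finite, and write $S_K(E_m\xi)=\frac12\xi^TP\xi$. Immune inputs show that $S_K\ge V$. The controller remains at rest along masked trajectories, so on them
$$S_K(x_0)\ge J_t(d,0)+S_K(x(t)). \tag{17}$$
With $\Delta:=P-P_*$, we thus have $Z+\Delta\ge0$ and $R:=-A_m^T\Delta-\Delta A_m\ge0$. For $\xi\in\mathcal K$,
$$0\le\xi^T\Delta\xi=-\int_{-\infty}^0|R^{1/2}e^{A_mt}\xi|^2.$$
So $(Z+\Delta)\xi=0$, and $R$ vanishes on the invariant subspace generated by $\xi$. On that subspace $\Delta$ solves a homogeneous Sylvester equation, whose only solution is zero by the eigenvalue hypothesis. Hence $\Delta\xi=0$, and so $Z\xi=0$. ∎

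## VI. Non-expansive systems

We now allow $w$ and $z$ to have different dimensions. The *available storage* under $K$ is
$$S_K^g(x_0):=\sup_{w,\;T\ge0}\int_0^T(|z|^2-|w|^2).$$
The counterpart of (6) is
$$
c_*^g:=\sup\ \inf_{u=0\text{ on }[0,t]}\ \int_0^T(|z|^2-|w|^2),
$$
where the supremum is over $0\le t\le T$ and scenarios masked on $[0,t]$ with $|x_0|\le1$. In words, the control is inactive while the scenario is masked, and afterwards knows the entire scenario.

**Theorem 14.** *Suppose that $|D_{11}w|<|w|$ for every non-zero $w\in\mathcal W$ (as holds if $D_{11}=0$). The following are equivalent:*

1. *For some controller, $S_K^g$ is bounded on bounded sets.*
2. *$c_*^g<\infty$, and $|D_{11}^T\zeta|\le|\zeta|$ whenever $D_{12}^T\zeta=0$.*
3. *$c_*^g<\infty$, and for every $\epsilon>0$ there is a controller with $S_K^g(x_0)\le(c_*^g+\epsilon)|x_0|^2+\epsilon$ for all $x_0$.*
4. *The plant with port input $(w,\zeta)$ and port output $(w,\zeta-2z)$ satisfies (7) and condition 3 of Theorem 5.*

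*Moreover, if these conditions hold, then $\inf_K\sup_{|x_0|\le1}S_K^g(x_0)=c_*^g$.*

*Proof.* By Remark 7, the plant in condition 4 has available energy $S_K^g$. Its feedthrough form is
$$|w|^2-|D_{11}w|^2+|\zeta-D_{11}w|^2=|\zeta|^2-|D_{11}^T\zeta|^2+|w-D_{11}^T\zeta|^2.$$
The first expression gives Assumption A. The second identifies (7) with the inequality in condition 2.

The input $(w,\zeta)$ is immune on $[t,T]$ exactly when $\zeta$ is orthogonal to all responses of $z$ to controls supported there. Over such $\zeta$, the supremum of $\int_0^T(2\zeta^Tz-|\zeta|^2)$ is the squared distance from the open-loop $z$ to those responses. Hence $c_*=c_*^g$, and Theorems 4 and 5 apply. ∎

If $B_2=0$ and $D_{12}=0$, then $c_*^g$ is the maximum on the unit ball of the available storage studied in [1].

**Example 15 (Time variation is necessary).** For $a>0$, consider
$$
\dot x_1=-ax_1,\qquad\dot x_2=-x_2+w,\qquad z=x_1+2x_2+u,\qquad y=w-2x_2.
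$$
This is a regular $\mathcal H_\infty$ problem for a stable plant. The zero of the sensor channel at $1$ forces every stabilised closed-loop transfer function to equal $1$ there. The optimal controller is therefore $u=y$. It gives $z=w+x_1$, the system with infinite available storage from the Introduction.

Masked trajectories have $w=2x_2$ and $\dot x_2=x_2$. After the masked phase, the control can make $z$ zero. So
$$
c_*^g=\sup_{t\ge0,\ |x_0|\le1}\int_0^t\big(x_1(0)^2e^{-2a\tau}+4x_1(0)x_2(0)e^{(1-a)\tau}\big)\,d\tau.
$$
By Theorem 14, *a successful controller exists if and only if $a>1$*.

For $a>1$, the matrix in Theorem 6 has $Z_{22}=0$ and $Z_{12}=4/(a-1)\neq0$. So *no LTI controller succeeds*. However, for $1<r<a$, the linear time-varying controller
$$\dot u=u-2y+e^{2rt}(y-u),\qquad u(0)=0,$$
does succeed. To verify this, let $q=2x_2+u$. Then $\dot q=q+e^{2rt}(w-q)$, and
$$
z^2-w^2+\frac{d}{dt}\big(e^{-2rt}q^2\big)\le x_1^2+2x_1q-2(r-1)e^{-2rt}q^2\le\Big(1+\frac{e^{2rt}}{2(r-1)}\Big)x_1^2.
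$$
The right-hand side is integrable because $r<a$.

**Remark 16.** The distinction persists at suboptimal gains. Take $0<a<1$ in Example 15, and replace $w^2$ by $(1+\epsilon)w^2$ in the definition of the available storage. By Theorem 14, the optimal value is
$$
\sup_{t\ge0}\ \lambda_{\max}\begin{bmatrix}\dfrac{1-e^{-2at}}{2a}&\dfrac{2(e^{(1-a)t}-1)}{1-a}\\[2mm]\dfrac{2(e^{(1-a)t}-1)}{1-a}&-2\epsilon(e^{2t}-1)\end{bmatrix}.
$$
As $\epsilon\to0$, this has the order of $\sup_t\min(e^{(1-a)t},\,e^{-2at}/\epsilon)=\epsilon^{-(1-a)/(1+a)}$.

For an LTI controller with available storage $x^TPx$, the argument giving (17) yields $P\ge0$ and
$$
\begin{bmatrix}2aP_{11}-1&-2-(1-a)P_{12}\\-2-(1-a)P_{12}&4\epsilon-2P_{22}\end{bmatrix}\ge0.
$$
Considering $|P_{12}|\ge1$ and $|P_{12}|<1$ separately gives $P_{11}\ge1/(8\epsilon)$. Thus, for this plant, restricting to LTI controllers increases the available storage by an unbounded factor as the gain approaches its optimum.

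## References

[1] T. H. Hughes, "On the optimal control of passive or non-expansive systems," *IEEE Trans. Automat. Control*, vol. 63, 2018; arXiv:1703.08153.

[2] T. H. Hughes, "A theory of passive linear systems with no assumptions," *Automatica*, vol. 86, 2017.

[3] H. L. Trentelman, A. A. Stoorvogel and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[4] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, "State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[5] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $\mathcal H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[6] T. Iwasaki and R. E. Skelton, "All controllers for the general $\mathcal H_\infty$ control problem: LMI existence conditions and state space formulas," *Automatica*, vol. 30, 1994.

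[7] W. Sun, P. P. Khargonekar and D. Shim, "Solution to the positive real control problem for linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[8] K. Glover, D. J. N. Limebeer, J. C. Doyle, E. M. Kasenally and M. G. Safonov, "A characterization of all solutions to the four block general distance problem," *SIAM J. Control Optim.*, vol. 29, 1991.

[9] C. W. Scherer, "The state-feedback $\mathcal H_\infty$-problem at optimality," *Automatica*, vol. 30, 1994.

[10] J. C. Willems and H. L. Trentelman, "Synthesis of dissipative systems using quadratic differential forms: Part I," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[11] T. J. Meijer, T. Holicki, S. van den Eijnden, C. W. Scherer and W. P. M. H. Heemels, "The nonstrict projection lemma," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[12] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers," *Systems Control Lett.*, vol. 6, 1986.

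[13] P. P. Khargonekar, K. M. Nagpal and K. Poolla, "$\mathcal H_\infty$ control with transients," *SIAM J. Control Optim.*, vol. 29, 1991.

[14] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[15] A. Feintuch and B. A. Francis, "Uniformly optimal control of linear feedback systems," *Automatica*, vol. 21, 1985.

[16] T. Başar and P. Bernhard, *$\mathcal H_\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[17] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

[18] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[19] C. W. Scherer, "Structured $\mathcal H_\infty$-optimal control for nested interconnections: a state-space solution," *Systems Control Lett.*, vol. 62, 2013.

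## Appendix: A nested elimination lemma

The following is a version of the elimination lemma of [5], [6] for triangular unknowns (cf. [19]). We include a proof in the form that we need.

**Lemma A.1.** *Let $\Theta$ be a continuous quadratic form on a real Hilbert space $\mathcal H$. Let*
$$\mathcal H=\mathcal N_0\supset\dots\supset\mathcal N_L\quad\text{and}\quad\mathcal M_0\subset\dots\subset\mathcal M_L=\mathcal H$$
*be closed subspaces of finite codimension. Suppose that, for some $\kappa>0$, we have $\Theta\ge\kappa\|\cdot\|^2$ on every $\mathcal N_j\cap\mathcal M_j$. Then $\Theta+\Delta\ge0$ for some finite sum $\Delta$ of products $\ell\ell'$ of linear functionals, where in each product $\ell$ vanishes on $\mathcal N_{j+1}$ and $\ell'$ vanishes on $\mathcal M_j$ for some $j<L$.*

*Proof.* Minimise $\Theta$ over the cosets of $\mathcal N_L\cap\mathcal M_0$. This gives a form on a finite-dimensional quotient that is positive definite on the image of each $\mathcal N_j\cap\mathcal M_j$. All permitted products descend to this quotient. So we may assume that $\mathcal H$ is finite-dimensional, and we identify forms with symmetric matrices.

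Suppose that no $\Theta+\Delta$ is positive definite. By separation, there is a non-zero matrix $R\ge0$ with $\operatorname{tr}(R^2\Theta)\le0$ and $\operatorname{tr}(R^2\Delta)=0$ for all permitted $\Delta$. The latter condition says that $R\mathcal N_{j+1}^\perp$ is orthogonal to $R\mathcal M_j^\perp$ for each $j<L$.

Let $\Pi_j$ be the orthogonal projection onto $R\mathcal N_j^\perp$, and let $\Pi_{L+1}=I$. These projections increase from $\Pi_0=0$. The range of $R(I-\Pi_j)$ lies in $\mathcal N_j$, and the range of $R\Pi_{j+1}$ lies in $\mathcal M_j$. Hence $R_j:=R(\Pi_{j+1}-\Pi_j)$ has range in $\mathcal N_j\cap\mathcal M_j$. Since $R^2=\sum_{j=0}^LR_jR_j^T$ is non-zero,
$$\operatorname{tr}(R^2\Theta)=\sum_{j=0}^L\operatorname{tr}(R_j^T\Theta R_j)>0,$$
which is a contradiction. ∎
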